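# Lower Bounds on the Outer Limit of Estimated Saddle Points with an Application to Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ergodic theorem for random lagrangians confines the cluster points of sampled saddle points to the true saddle set. We study how far the cluster set can be reduced by an arbitrary estimator that has this property under every stationary ergodic sampling. The saddle sets are assumed nonempty, closed, convex and uniformly bounded. On a Polish scenario space, every such estimator is dominated, in the worst case over samplings with a given marginal, by a rule that only breaks ties among the sampled saddle points. With finitely many scenarios, we characterize the convex bounds that can be imposed on the cluster set. In that case a convergent estimator exists exactly when the saddle point mapping has a selection that is continuous on each open face of the simplex of laws. We give a lagrangian of two real variables for which every such estimator, under some sampling, clusters at all points of a square. The same happens to a segment of multipliers in a convex program with two quadratic constraints.

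AMS Subject Classification: 90C15, 90C47, 37A50, 54C65

Keywords: Ergodic sampling, stochastic programming, lagrangian, saddle point, outer limit, continuous selection.

## 1 Introduction

Consider a stochastic convex program whose scenario $\xi\in\Xi$ has law $P$:

$$(M)\qquad \text{minimize } E_Pf_0(\xi,x)\quad\text{subject to } g(x)\le 0,\ x\in\mathbb R^n .$$

Under a constraint qualification, its solutions and multipliers are the saddle points of the expectation of a random lagrangian $L$. For a general $L$ we write

$$S(P)=\operatorname{argminimax}E_PL .$$

When only a sample $\xi^1,\dots,\xi^\nu$ is available, $P$ is replaced by the empirical measure $P^\nu$.

Korf and Wets [14] justified this replacement for primal solutions under stationary ergodic sampling. Abdulfattah [1] treated saddle points under independent and identically distributed (iid) sampling. Bagh and Casey [3, Theorem 5.3] used epi/hypo-convergence [2] to prove, for ergodic sampling and under growth and integrability conditions, that

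$$\limsup_{\nu\to\infty}S(P^\nu)\subseteq S(P)\quad\text{a.s.}\tag{1}$$

Salim [21] has an iid counterpart for zeros of monotone operators.

Section 6 of [3] describes (1) as convergence to a saddle point. When $S(P)$ is not a singleton, however, (1) allows the estimates to wander through $S(P)$ forever. For iid data this can often be cured by relaxing the sampled problem slowly; Blanchard and Jaffe [4] find the sharp relaxation rates for Fréchet means. We ask how much the outer limit in (1) can be reduced, by any method, when only ergodicity is assumed.

Call an estimator *consistent* if its cluster points lie in $S(P)$ almost surely under every ergodic sampling. We assume that the sets $S(P)$ are nonempty, closed, convex and uniformly bounded, and prove the following.

* On any Polish $\Xi$, each consistent estimator is dominated by a rule that picks a point of $S(P^\nu)$ as a function of $P^\nu$. In the worst case over samplings with marginal $P$, the rule has an outer limit of no larger expected diameter. The rule converges under all samplings if the estimator does (Theorem 5.1, Corollary 5.2).
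* For finite $\Xi$, we characterize the attainable convex bounds on the outer limit. Convergence is attainable if and only if $S$ has a selection that is continuous on each open face of the simplex (Theorem 5.3).
* For finite $\Xi$ and $S$ with closed graph, we find the exact lower bound at each $P$ (Theorem 5.4). In an example satisfying the hypotheses of [3], every consistent estimator has all of $S(P)$ as its outer limit under some sampling. Thus the inclusion in (1) cannot be improved by changing the estimator.
* There is a problem in which the outer limits can be made uniformly as small as we like, although no consistent estimator converges under all samplings (Theorem 6.2).

The closest earlier results are the topological criteria for testing of Dembo and Peres [5] for iid data, and of Nobel [17] and Ryabko [20] for ergodic data. Also close are the theorems on finitely observable invariants of Ornstein and Weiss [18] and of Gutman and Hochman [10]. In these works the quantity to be learned is prescribed. Here an estimator may choose its own limit, let it depend on the sample, or have no limit. The device used in Theorem 5.4, changing a process on a Rokhlin tower so that it imitates another one, is taken from this literature; see [10].

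Section 2 collects selection results, and Section 3 sets up samplings and estimators. Section 4 proves an ergodic theorem for convex sets attached to an estimator. The main results are in Section 5, and Section 6 applies them to stochastic programming.

## 2 Set-Valued Analysis

We follow [19] for set limits. The support function of a compact convex set $K$ is $h_K(e)=\max_{z\in K}\langle e,z\rangle$. The nonempty compact convex subsets of a compact convex set in a Hilbert space form a compact space in the Hausdorff metric. Its Borel $\sigma$-field is generated by the functions $K\mapsto h_K(e)$.

A set-valued mapping $\Phi$ between metric spaces is *inner semicontinuous* (isc) if, whenever $x_k\to x$ and $w\in\Phi(x)$, there are $w_k\in\Phi(x_k)$ with $w_k\to w$.

**Theorem 2.1** [16, Theorem 3.2″]. *An isc mapping from a metric space to a Banach space with nonempty closed convex values has a continuous selection.*

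We need a standard consequence for values that are not convex.

**Lemma 2.2.** *Let $\Phi$ be an isc mapping from a metric space to a Polish space $W$, with nonempty closed values. There are probability measures $\lambda_x$ on $W$, weakly continuous in $x$, with $\lambda_x(\Phi(x))=1$.*

*Proof.* Give $W$ a bounded complete metric. The probability measures form a closed convex subset of the dual of the space of bounded Lipschitz functions, and on this subset norm convergence is weak convergence [7, Chap. 11]. Those carried by $\Phi(x)$ form a nonempty closed convex set, in which the finitely supported ones are dense. If $x_k\to x$, a finitely supported measure on $\Phi(x)$ is a limit of measures on $\Phi(x_k)$, obtained by moving its atoms. So Theorem 2.1 applies. □

We also use three facts about a Polish space [12]:

* A $G_\delta$ subset is Polish.
* If $f$ is upper semicontinuous (usc), then $\{f\le0\}$ is a $G_\delta$.
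* A bounded lower semicontinuous (lsc) function is continuous at the points of a dense $G_\delta$.

## 3 Probabilistic Framework

Let $\Xi$ be Polish, and let $\mathcal P$ be a class of laws on $\Xi$ containing all finitely supported ones. We assume throughout:

**(S1)** There is a compact convex $Z\subset\mathbb R^d$ such that $S(P)$ is a nonempty closed convex subset of $Z$ for every $P\in\mathcal P$.

The saddle set of a proper closed convex-concave function is closed and convex, so for such functions (S1) asks only for existence and a uniform bound. The proofs use no other property of $L$. In particular, $S(P)$ may also be taken to be the primal or the dual part of the saddle set.

For finite $\Xi$, an *open face* is the set of all laws with a given support. In that case we sometimes add:

**(S2)** $S$ has closed graph.

This holds when the functions $L(\xi,\cdot,\cdot)$ are finite and continuous on a common product of closed convex sets.

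Let $\mathcal M$ be the set of shift-invariant laws on $\Xi^{\mathbb N}$. A *sampling of* $P\in\mathcal P$ is an ergodic $\mu\in\mathcal M$ with marginal $P$; these form the set $\mathcal E(P)$. A *mixed sampling of* $P$ is a law in $\mathcal M$ almost all of whose ergodic components belong to $\mathcal E(P)$.

**Definition 3.1.** An *estimator* is a sequence $t$ of Borel maps $t_\nu:\Xi^\nu\to Z$. Its *outer limit* $\Lambda_t$ is the random set of cluster points of $t_\nu(\xi^1,\dots,\xi^\nu)$. The estimator is

* *consistent* if $\Lambda_t\subseteq S(P)$ a.s. under every sampling of every $P\in\mathcal P$;
* *convergent* if, in addition, $\Lambda_t$ is a.s. a singleton under all these samplings;
* a *tie-breaking rule* if $t_\nu=s(P^\nu)$, where $s(Q)\in S(Q)$ for every empirical measure $Q$.

Requiring values in $Z$ is harmless. If the distance from an estimator to $S(P)$ tends to zero, projecting onto $Z$ does not change its cluster points.

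Fix continuous functions $f_j:\Xi\to[-1,1]$, $j\ge1$, whose integrals determine laws on $\Xi$. For $\mu\in\mathcal M$ put

$$V_\nu(\mu)=\sum_j2^{-j}\operatorname{Var}_\mu\Big(\int f_j\,dP^\nu\Big),\qquad V(\mu)=\inf_\nu V_\nu(\mu).$$

The averages $\int f_j\,dP^\nu$ all have the same conditional expectation given the invariant $\sigma$-field, and they converge to it in $L^2$. Conditioning lowers variance, so $V=\lim_\nu V_\nu$, and $V$ is the weighted sum of the variances of the limiting time averages. A law with marginal $P$ is therefore a mixed sampling of $P$ exactly when $V$ vanishes at it.

From here to the end of Section 4, fix an estimator $t$. For $e\in\mathbb R^d$ put

$$b_{e,N}(\mu)=\int\sup_{\nu\ge N}\langle e,t_\nu\rangle\,d\mu,\qquad b_e(\mu)=\inf_Nb_{e,N}(\mu)=\int\max_{z\in\Lambda_t}\langle e,z\rangle\,d\mu .$$

Let $\zeta$ be a Borel selection of $\Lambda_t$, and put $u(\mu)=\int\zeta\,d\mu$. Then

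$$\langle e,u(\mu)\rangle\le b_{e,N}(\mu).\tag{2}$$

Since $t$ need not be continuous, we adapt the topology of $\mathcal M$ to it.

**Lemma 3.2.** *There are Borel functions $\psi_i:\Xi^{\mathbb N}\to[-1,1]$, each depending on finitely many coordinates and including all the $f_j(\xi^1)$, such that*

$$\pi(\mu)=\Big(2^{-i}\int\psi_i\,d\mu\Big)_{i\ge1}\in\ell^2$$

*is injective on $\mathcal M$ and induces a Polish topology in which $V$ is usc and every $b_{e,N}$ is lsc.*

*Proof.* By [12, Theorem 13.11], $\Xi^\nu$ has a Polish topology $\tau_\nu$, finer than the product topology and with the same Borel sets, in which $t_1,\dots,t_\nu$ are continuous. The laws on $(\Xi^\nu,\tau_\nu)$ form a Polish space whose topology is induced by countably many bounded $\tau_\nu$-continuous functions [12, §17.E]. Let the $\psi_i$ list these functions, normalized, for all $\nu$, together with the $f_j(\xi^1)$.

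By Kolmogorov's theorem, $\mathcal M$ is the set of sequences $(\mu_\nu)$ such that both projections of $\mu_{\nu+1}$ onto $\nu$ consecutive coordinates equal $\mu_\nu$. This condition can be tested with bounded functions that are continuous in the product topology, so it is closed. Hence $\mathcal M$ is Polish.

Each $V_\nu$ is continuous, and so is $\mu\mapsto\int\max_{N\le k\le\nu}\langle e,t_k\rangle\,d\mu$. Take the infimum over $\nu$ in the first case and the supremum in the second. □

## 4 An Ergodic Theorem for Random Convex Sets

Let $H=\prod_i[-2^{-i},2^{-i}]\subset\ell^2$, and let $\mathcal K$ be the space of nonempty compact convex subsets of $Z\times H$. The projection of $K\in\mathcal K$ onto $H$ is denoted by $\hat K$.

For an empirical measure $Q$, let $\mathcal R(Q)$ consist of the laws in $\mathcal M$ with finite support, rational weights and marginal $Q$. These are rational mixtures of *orbits*, that is, of uniform laws on the shifts of a periodic sequence. Define

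$$K(Q)=\operatorname{cl}\{(u(\rho),\pi(\rho)):\rho\in\mathcal R(Q)\}.$$

This set records what the estimator does on periodic rearrangements of the data, together with their local statistics.

**Lemma 4.1.**

(i) *$K(Q)\in\mathcal K$, and $\alpha K(Q)+(1-\alpha)K(Q')\subseteq K(\alpha Q+(1-\alpha)Q')$ for rational $\alpha\in[0,1]$.*

(ii) *The points $\pi(\rho)$, with $\rho$ an orbit of marginal $Q$, are dense in $\hat K(Q)$.*

(iii) *$\mathcal R(P^\nu)$ is enumerated by countably many Borel kernels of $(\xi^1,\dots,\xi^\nu)$, and $K(P^\nu)$ is a Borel function of the sample.*

*Proof.* (i) Repeating a word with empirical measure $Q$ gives an element of $\mathcal R(Q)$. The rest holds because $u$ and $\pi$ are affine.

(ii) Let $\rho=\sum_k\alpha_k\rho_k$, where $\rho_k$ is the orbit generated by a word $w_k$. Take $M$ such that all $M\alpha_k/|w_k|$ are integers, and concatenate that many copies of each $w_k$ in turn. The resulting word generates an orbit with marginal $Q$. As $M\to\infty$, its frequencies of blocks of each fixed length tend to those of $\rho$. Each $\psi_i$ depends on finitely many coordinates, so the images under $\pi$ converge.

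(iii) There are countably many stationary laws on $\{1,\dots,\nu\}^{\mathbb N}$ with finite support and rational weights. In each, substitute $\xi^k$ for the letter $k$. If the result does not have marginal $P^\nu$, replace it by the orbit generated by $\xi^1\cdots\xi^\nu$. These kernels enumerate $\mathcal R(P^\nu)$. They are Borel because the condition on the marginal depends only on which $\xi^k$ coincide. The support function of $K(P^\nu)$ is then a countable supremum of Borel functions. □

Whether one of these kernels gives an orbit also depends only on which $\xi^k$ coincide.

**Theorem 4.2.** *Let $\mu\in\mathcal E(P)$. There is a nonrandom $K^\mu\in\mathcal K$ such that $K(P^\nu)\to K^\mu$, $\mu$-a.s. The closed set $\mathcal F=\pi^{-1}(\hat K^\mu)\subseteq\mathcal M$ has the following properties.*

(i) *Every law in $\mathcal F$ has marginal $P$.*

(ii) *Every point of $K^\mu$ is a limit of points $(u(\mu_\nu),\pi(\mu_\nu))$ with $\mu_\nu\in\mathcal F$.*

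(iii) *Every point of $\hat K^\mu$ is a limit of points $\pi(\mu_\nu)$ with $\mu_\nu\in\mathcal F$ and $V(\mu_\nu)\to0$.*

*Proof.* Fix $\ell\in\mathbb R^d\times\ell^2$. By Lemma 4.1, the variables $\nu\,h_{K(P^\nu)}(\ell)$ form a superadditive process, bounded by a constant times $\nu$. Kingman's theorem [13] gives

$$h_{K(P^\nu)}(\ell)\to\sup_k\int h_{K(P^k)}(\ell)\,d\mu\quad\text{a.s.}\tag{3}$$

Apply this to a countable dense set of $\ell$. Since $\mathcal K$ is compact, $K(P^\nu)$ converges a.s. to a set $K^\mu$ whose support function is the right side of (3).

The coordinate belonging to $f_j(\xi^1)$ is constant on $\hat K(P^\nu)$, and it equals a fixed multiple of $\int f_j\,dP^\nu$. Birkhoff's theorem gives (i).

Let $\rho\in\mathcal R(P^\nu)$ be a Borel choice among the kernels of Lemma 4.1, and let $\bar\rho=\int\rho\,d\mu\in\mathcal M$. Then

$$\langle\ell,(u(\bar\rho),\pi(\bar\rho))\rangle\le\int h_{K(P^\nu)}(\ell)\,d\mu\le h_{K^\mu}(\ell)\quad\text{for all }\ell .$$

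Hence $(u(\bar\rho),\pi(\bar\rho))\in K^\mu$ and $\bar\rho\in\mathcal F$.

For (ii), fix $k\in K^\mu$. Choose the first kernel with

$$|(u(\rho),\pi(\rho))-k|<\operatorname{dist}(k,K(P^\nu))+1/\nu,$$

and put $\mu_\nu=\bar\rho$. Bounded convergence gives the claim.

For (iii), fix $v\in\hat K^\mu$. By Lemma 4.1(ii) we can choose the first kernel that is an orbit and satisfies $|\pi(\rho)-v|<\operatorname{dist}(v,\hat K(P^\nu))+1/\nu$. Again $\pi(\bar\rho)\to v$. Along the orbit $\rho$, the time average of $f_j$ is $\int f_j\,dP^\nu$. Therefore $V(\bar\rho)=V_\nu(\mu)$, which tends to zero because $\mu$ is ergodic. □

On the closed set of pairs $(K,\eta)\in\mathcal K\times\mathcal M$ with $\pi(\eta)\in\hat K$, define

$$\gamma_e(K,\eta)=\max\{\langle e,z\rangle:(z,\pi(\eta))\in K\}.$$

This function is bounded, and it is usc by compactness. Let $G$ be the set of these pairs that satisfy

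$$V(\eta)=0,\qquad \gamma_e(K,\eta)\le b_{e,N}(\eta)\quad\text{for all }e\in\mathbb Q^d,\ N\in\mathbb N.\tag{4}$$

By Lemma 3.2, $G$ is a $G_\delta$, hence Polish. Put $G_K=\{\eta:(K,\eta)\in G\}$, and let $\mathcal K_0$ consist of those $K$ for which $\pi(G_K)$ is dense in $\hat K$.

**Lemma 4.3.** *$K^\mu\in\mathcal K_0$ for every sampling $\mu$, and $K(Q)\in\mathcal K_0$ for every empirical measure $Q$.*

*Proof.* The space $\mathcal F$ is Polish. By Theorem 4.2(iii), each set $\{V<\varepsilon\}$ is open and dense in it. So the laws $\eta\in\mathcal F$ with $V(\eta)=0$, at which all the restrictions $b_{e,N}|_{\mathcal F}$ with $e\in\mathbb Q^d$ are continuous, form a dense subset of $\mathcal F$.

Take such an $\eta$, and let $(z,\pi(\eta))\in K^\mu$. Approximate this point as in Theorem 4.2(ii). Then $\mu_\nu\to\eta$ in $\mathcal F$, and (2) gives

$$\langle e,z\rangle=\lim_\nu\langle e,u(\mu_\nu)\rangle\le\lim_\nu b_{e,N}(\mu_\nu)=b_{e,N}(\eta).$$

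Thus $\eta\in G_{K^\mu}$. Since $\pi(\mathcal F)$ is dense in $\hat K^\mu$, the first claim follows.

For the second, let $\mu$ be an orbit with marginal $Q$. It is a sampling of $Q$, and $P^\nu=Q$ whenever $\nu$ is a multiple of the period. Hence $K^\mu=K(Q)$. □

## 5 Outer Limit Theorems for Random Lagrangians

We first show that arbitrary estimators can be replaced by tie-breaking rules.

**Theorem 5.1.** *Assume (S1), and let $t$ be a consistent estimator. There is a consistent tie-breaking rule $s$ with the following property. For every $P\in\mathcal P$ and $\mu\in\mathcal E(P)$ there is a mixed sampling $\mu^*$ of $P$ such that, $\mu$-a.s.,*

$$\max_{z\in\Lambda_s}\langle e,z\rangle\ \le\ \int\max_{z\in\Lambda_t}\langle e,z\rangle\,d\mu^*\quad\text{for all }e\in\mathbb R^d.\tag{5}$$

*Proof.* Consider the mapping $K\mapsto\{K\}\times G_K$ from $\mathcal K_0$ to $G$. Its values are nonempty and closed in $G$.

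It is also isc. Let $K_k\to K$ in $\mathcal K_0$ and $\eta\in G_K$. Since $\hat K_k\to\hat K$ and $\pi(G_{K_k})$ is dense in $\hat K_k$, there are $\eta_k\in G_{K_k}$ with $\pi(\eta_k)\to\pi(\eta)$. This means $\eta_k\to\eta$.

Lemma 2.2 now gives probability measures $\lambda_K$ on $G$, carried by $\{K\}\times G_K$ and weakly continuous in $K\in\mathcal K_0$. The function $e\mapsto\int\gamma_e\,d\lambda_K$ is sublinear and at most $h_Z$. It is therefore the support function of a nonempty compact convex set $U(K)\subseteq Z$. Since $\gamma_e$ is bounded and usc,

$$K\mapsto h_{U(K)}(e)\ \text{ is usc on }\mathcal K_0.\tag{6}$$

Let $\mu\in\mathcal E(P)$, and put $\mu^*=\int\eta\,d\lambda_{K^\mu}$. By (4) and Theorem 4.2(i), every $\eta\in G_{K^\mu}$ is a mixed sampling of $P$. Hence so is $\mu^*$. Integrating (4), we obtain

$$h_{U(K^\mu)}(e)\le b_e(\mu^*)\tag{7}$$

for rational $e$, and for all $e$ by continuity. Consistency gives $\Lambda_t\subseteq S(P)$, $\mu^*$-a.s. So $b_e(\mu^*)\le h_{S(P)}(e)$, and since $S(P)$ is closed and convex, $U(K^\mu)\subseteq S(P)$. Taking $\mu$ to be an orbit shows that $U(K(Q))\subseteq S(Q)$ for every empirical measure $Q$.

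Let $s(Q)$ be the point of least norm in $U(K(Q))$. By Lemma 4.1(iii) and (6), $s(P^\nu)$ is a Borel function of the sample, so $s$ is a tie-breaking rule. On the event $K(P^\nu)\to K^\mu$, (6) gives $\Lambda_s\subseteq U(K^\mu)$. This proves consistency and, with (7), proves (5). □

**Corollary 5.2.** *The rule $s$ of Theorem 5.1 has the following properties.*

(i) *Under every sampling of $P$, almost surely,*
$$\operatorname{diam}\Lambda_s\le\sup_{\eta\in\mathcal E(P)}\int\operatorname{diam}\Lambda_t\,d\eta .$$

(ii) *If $T$ is closed and convex and $\Lambda_t\subseteq T$ a.s. under every sampling of $P$, the same is true of $\Lambda_s$.*

(iii) *If $t$ is convergent, so is $s$.*

*Proof.* For (i), add (5) for $e$ and $-e$ with $|e|=1$, and use the ergodic decomposition of $\mu^*$. For (ii), the right side of (5) is at most the support function of $T$. Part (iii) follows from (i). □

With finitely many scenarios we can say exactly what is attainable.

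**Theorem 5.3.** *Let $\Xi$ be finite, and assume (S1).*

(i) *Let $T(P)\subseteq S(P)$ be closed convex sets. Some estimator satisfies $\Lambda_t\subseteq T(P)$ a.s., under every sampling of every $P$, if and only if there are nonempty compact convex sets $U(P)\subseteq T(P)$ such that the restriction of $U$ to each open face has closed graph.*

(ii) *A convergent estimator exists if and only if $S$ has a selection that is continuous on each open face.*

*Proof.* Under a sampling of $P$, the measures $P^\nu$ eventually lie in the open face of $P$ and converge to $P$. So the conditions are sufficient: evaluate at $P^\nu$ any selection of $U$ in (i), or the given selection in (ii).

For necessity, apply the preceding construction to $t$. Let $Q,Q'$ be empirical measures with $Q\ge(1-\delta)Q'$, where $\delta\in(0,1)$ is rational. Then $Q=(1-\delta)Q'+\delta R$ for an empirical measure $R$. By Lemma 4.1(i), every point of $K(Q')$ lies within $\delta\operatorname{diam}(Z\times H)$ of $K(Q)$.

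It follows that $K$ is locally uniformly continuous on the rational points of each open face. It extends to a continuous mapping $\bar K$ on that face, and $K^\mu=\bar K(P)$ for every $\mu\in\mathcal E(P)$. Since $\mathcal E(P)$ contains the iid sampling, $\bar K(P)\in\mathcal K_0$.

By (6), the mapping $P\mapsto U(\bar K(P))$ has closed graph on each open face. In case (i), its values lie in $T(P)$ by (7). In case (ii), $b_e(\mu^*)+b_{-e}(\mu^*)=0$ for all $e$, so by (7) its values are singletons. A single-valued mapping into $Z$ with closed graph is continuous. □

Next we find the lower bound at a single law $P$. Let $\mathcal C(P)$ be the family of Hausdorff limits of sequences $S(Q_k)$, where $Q_k\to P$ within the open face of $P$.

The bound holds even if the dynamics is fixed in advance. Let $\varphi$ be an invertible ergodic measure preserving transformation of a nonatomic standard probability space $(\Omega,\mathbb P)$. Let $\mathcal O(P)$ be the set of maps $\xi:\Omega\to\Xi$ with law $P$, with the complete metric $\mathbb P(\xi\ne\xi')$. Each $\xi\in\mathcal O(P)$ generates a sampling $\xi^k=\xi\circ\varphi^{k-1}$ of $P$.

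**Theorem 5.4.** *Let $\Xi$ be finite, assume (S1), and fix $P$.*

(i) *If $t$ is consistent, then for all $\xi$ in a dense $G_\delta$ subset of $\mathcal O(P)$, almost surely $\Lambda_t$ meets every member of $\mathcal C(P)$.*

(ii) *Assume also (S2). If a compact set $B$ meets every member of $\mathcal C(P)$, then some consistent tie-breaking rule has $\Lambda_s\subseteq B$ a.s. under every sampling of $P$.*

*Proof.* (i) For $C\in\mathcal C(P)$ and $j\ge1$, let $O_{C,j}$ be the set of $\xi\in\mathcal O(P)$ such that

$$\mathbb P\big(\operatorname{dist}(t_\nu,C)<1/j\big)>1-1/j\quad\text{for some }\nu\ge j .$$

Changing $\xi$ on a set of measure $\varepsilon$ changes this probability by at most $\nu\varepsilon$. So $O_{C,j}$ is open. To prove that it is dense, fix $\xi\in\mathcal O(P)$ and $0<\delta<1/(4j)$.

Choose $Q$ with $|Q(i)-P(i)|\le\delta P(i)$ for all $i\in\Xi$, and with $S(Q)$ within Hausdorff distance $1/(2j)$ of $C$. Change $\xi$ on a set of measure at most $\delta$ to obtain $\xi'$ with law $Q$. By consistency there is $\nu\ge j$ such that, for the sample generated by $\xi'$,

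$$\mathbb P\big(\operatorname{dist}(t_\nu,C)<1/j\big)>1-\delta .$$

We now restore the law $P$ while rarely disturbing the first $\nu$ observations. Rokhlin's lemma provides towers $D_M$ of height $M$ with $\mathbb P(D_M)=2\delta$. They satisfy $\mathbb P(D_M\triangle\varphi^{-1}D_M)\to0$, so

$$\mathbb P\Big(\bigcup_{k<\nu}\varphi^{-k}D_M\Big)\to2\delta\quad\text{as }M\to\infty .$$

Let $f$ be the indicator of $\{\xi'=i\}$. For fixed $r$, the integrals over $D_M$ of $f$ and of $r^{-1}\sum_{k<r}f\circ\varphi^k$ differ by $o(1)$. For large $r$ this average is close to $Q(i)$ in $L^1$. Hence, for $i$ in the support of $P$,

$$\mathbb P(\{\xi'=i\}\setminus D_M)\to(1-2\delta)Q(i)<P(i).$$

For large $M$ we can therefore redefine $\xi'$ on $D_M$ to obtain $\xi''\in\mathcal O(P)$. The first $\nu$ observations change with probability less than $3\delta$, so $\xi''\in O_{C,j}$. Also $\mathbb P(\xi\ne\xi'')\le3\delta$. This proves density.

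If $\xi\in\bigcap_jO_{C,j}$, a subsequence of $\operatorname{dist}(t_\nu,C)$ tends to zero a.s., so $\Lambda_t$ meets $C$. Apply Baire's theorem with $C$ running through a countable dense subfamily of $\mathcal C(P)$. A compact set that meets all members of this subfamily meets all members of $\mathcal C(P)$.

(ii) Let $s(Q)$ be a point of $S(Q)$ nearest to $B$. This rule is consistent by (S2). Under a sampling of $P$, almost surely every Hausdorff cluster point of $S(P^\nu)$ belongs to $\mathcal C(P)$ and so meets $B$. Hence $\operatorname{dist}(s(P^\nu),B)\to0$. □

Under (S1) and (S2), then, the best worst-case diameter at $P$ is the least diameter of a compact set meeting all members of $\mathcal C(P)$. It can be the diameter of the whole saddle set.

**Example 5.5.** Let $\Xi=\{\pm e_1,\pm e_2,\pm e_3\}\subset\mathbb R^3$ and $\beta(r)=\frac12(|r|-1)_+^2$. For $x,y\in\mathbb R$ put

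$$L(\xi,x,y)=\beta(x)-\beta(y)+\xi_1xy+\xi_2x+\xi_3y .$$

We have $L(\xi,x,0)\ge\beta(x)-|x|$ and $\sup_yL(\xi,x,y)\le c(1+x^2)$ for a constant $c$, and $\inf_xL(\xi,x,y)$ is finite. As $\Xi$ is finite, the growth, properness and summability conditions of [3, Theorem 5.3] hold.

Saddle points exist by coercivity [8, Chap. VI]. If the law has mean $\bar\xi$, they are the solutions of

$$\beta'(x)+\bar\xi_1y+\bar\xi_2=0,\qquad\beta'(y)=\bar\xi_1x+\bar\xi_3 .\tag{8}$$

These equations give $x\beta'(x)+y\beta'(y)\le|x|+|y|$, and hence $|x|,|y|\le3$. So (S1) and (S2) hold. For the uniform law $P$ we have $S(P)=[-1,1]^2$.

Now let $\bar\xi=\tau(1,-b,-a)$, with $\tau>0$ and $|a|,|b|<1$. Then (8) implies

$$\beta'(x)(x-a)+\beta'(y)(y-b)=0 .$$

Both terms are nonnegative, so $|x|,|y|\le1$, and (8) yields $(x,y)=(a,b)$. For small $\tau$ this mean is realized by the law $Q(\pm e_i)=\frac16\pm\frac12\bar\xi_i$, which tends to $P$ as $\tau\to0$. Thus $\{(a,b)\}\in\mathcal C(P)$.

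By Theorem 5.4(i), **every consistent estimator satisfies $\Lambda_t=S(P)=[-1,1]^2$ a.s. under some sampling of $P$.** That sampling can be generated by any prescribed $\varphi$ as above, for instance a Bernoulli shift or an irrational rotation.

**Remark 5.6.** These results depend on allowing all ergodic samplings. Let $\Xi$ be finite, assume (S1) and (S2), and let $t_\nu$ be the point of least norm in

$$S_\nu=\operatorname{cl\,con}\bigcup\{S(Q):|Q-P^\nu|\le\nu^{-1/4}\}.$$

This is a relaxation in the spirit of [4], and it is consistent by (S2). Under iid sampling, Hoeffding's inequality and the Borel–Cantelli lemma give $S(P)\subseteq S_\nu$ eventually. So $S_\nu\to S(P)$ and $t_\nu$ converges a.s.

By contrast, no tie-breaking rule converges in Example 5.5 under iid sampling of the uniform law. By the central limit theorem and the Hewitt–Savage law, the sample mean a.s. visits each nonempty open cone infinitely often. Every such rule therefore clusters at the whole square. So Corollary 5.2 has no analogue for the class of iid samplings.

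For infinite $\Xi$, Theorem 5.1 reduces the problem to tie-breaking rules, but we do not give a criterion as explicit as Theorem 5.3. The rule it produces is also not constructive.

## 6 Application: Stochastic Programming

We return to $(M)$, with $L(\xi,x,y)=f_0(\xi,x)+\langle y,g(x)\rangle$ for $y\ge0$. Under (S1) and (S2), a unique primal solution is always recovered from the sampled problems. The multipliers need not settle down, however they are estimated.

**Theorem 6.1.** *Let $\Xi=\{e_3\pm\frac12e_i:i=1,2,3\}\subset\mathbb R^3$, and consider $(M)$ with*

$$f_0(\xi,x)=\tfrac12|x-\xi|^2,\qquad g_1(x)=x_3+2x_1^2+x_2^2,\qquad g_2(x)=x_3+x_1^2+2x_2^2 .$$

*Slater's condition holds, the primal solution is unique for every law, and the sampled primal solutions converge to it a.s. under every sampling. For the uniform law, the multipliers form the segment $I=\{y\ge0:y_1+y_2=1\}$. Every consistent estimator of the multipliers has outer limit $I$ a.s. under some sampling of the uniform law.*

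*Proof.* The point $-e_3$ is strictly feasible. The solution $x$ is the projection of the mean $\bar\xi$ onto the feasible set, so it is unique and continuous in $\bar\xi$. This gives the primal convergence.

The multipliers are the vectors $y\ge0$ with $\langle y,g(x)\rangle=0$ and

$$\bar\xi-x=y_1\nabla g_1(x)+y_2\nabla g_2(x).\tag{9}$$

The origin is feasible, so the third coordinate of (9) gives $y_1+y_2\le|\bar\xi-x|\le|\bar\xi|\le\frac32$. Hence the multiplier mapping satisfies (S1) and (S2). For the uniform law $P$ we have $\bar\xi=e_3$ and $x=0$, and the multiplier set is $I$.

Fix $y\in I$. At $x^\tau=(\tau,\tau,-3\tau^2)$, with $\tau>0$, both constraints are active. Their gradients $(4\tau,2\tau,1)$ and $(2\tau,4\tau,1)$ are linearly independent. Define $\bar\xi^\tau$ by (9) with $x=x^\tau$. For this mean, $y$ is the only multiplier.

As $\tau\to0$ we have $\bar\xi^\tau\to e_3$. The laws $Q(e_3\pm\frac12e_i)=\frac16\pm(\bar\xi^\tau-e_3)_i$ have these means and tend to $P$. Thus $\{y\}\in\mathcal C(P)$, and Theorem 5.4(i) applies. □

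The curvature of the constraints matters here. Suppose that $\Xi$ is finite, each $f_0(\xi,\cdot)$ is convex and $C^1$, and $g(x)=Ax-b$ defines a bounded set with a Slater point. The gradient $p$ of the expected objective is constant on the solution set [15], and hence continuous in $P$. The multiplier set is

$$\Big\{y\ge0:\ A^\top y=-p,\ \ \langle b,y\rangle=-\min_{Ax\le b}\langle p,x\rangle\Big\}.$$

It varies continuously by Hoffman's bound [11], so the sampled multiplier of least norm converges.

Our last result shows that convergence can be approached arbitrarily well without being attainable. The gap between approximate and exact continuous selections is known [6]. The equation used to realize it is adapted from an example of Hochster discussed in [9].

**Theorem 6.2.** *There is a random lagrangian with six scenarios, affine in $x$ and in $y$ on a product of boxes, with the following properties.*

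(i) *For every $\varepsilon>0$, some consistent tie-breaking rule has $\operatorname{diam}\Lambda_s\le4\varepsilon$ a.s. under every sampling of every law.*

(ii) *No convergent estimator exists.*

*Proof.* Let $\Xi=\{\pm e_1,\pm e_2,\pm e_3\}$, $x\in[-1,1]^6$ and $y\in[-1,1]^3\times[0,1]^2$. Put

$$\begin{aligned}L(\xi,x,y)={}&y_1(\xi_1x_1+\xi_2x_4-x_5)+y_2(\xi_2x_2-x_6)+y_3(\xi_1x_5+\xi_2x_6)\\&+y_4(\xi_3-\xi_3x_3-x_4)+y_5(-\xi_3-\xi_3x_3-x_4).\end{aligned}$$

Conditions (S1) and (S2) hold. Let $(a,b,c)$ be the mean of $\xi$. Then $\max_yE_PL\ge0$, with equality exactly when

$$x_5=ax_1+bx_4,\quad x_6=bx_2,\quad a^2x_1+b^2x_2+abx_4=0,\quad x_4\ge|c|-cx_3 .\tag{10}$$

The point $(0,0,\operatorname{sign}c,0,0,0)$ satisfies (10). So the primal solutions are the points of the box satisfying (10), and $y=0$ is always a dual solution.

(i) We may assume $\varepsilon\le\frac12$. Choose $y=0$ and

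$$x_3=\frac{c}{|c|+\varepsilon},\qquad x_4=\frac{\varepsilon|c|}{|c|+\varepsilon},\qquad x_1=x_2=-\frac{ab\,x_4}{a^2+b^2},$$

with $x_1=x_2=0$ if $a=b=0$. Define $x_5$ and $x_6$ by (10). This is a saddle point, so the resulting rule is consistent by (S2). The coordinate $x_3$ is continuous in the law, and the other five form a vector of norm at most $2\varepsilon$. This proves (i).

(ii) Suppose that $S$ had a selection continuous on the open face of full support. Composing it with the laws $Q(\pm e_i)=\frac16\pm\frac12\bar\xi_i$ gives a continuous solution $x(a,b,c)$ of (10) near the origin.

Approach $(0,0,c)$ along $(\tau,0,c)$, $(0,\tau,c)$ and $(\tau,\tau,c)$. The third equation in (10) shows that $x_1=x_2=x_4=0$ at $(0,0,c)$. The inequality then forces $x_3(0,0,c)=\operatorname{sign}c$ for $c\ne0$, which contradicts continuity at the origin. Theorem 5.3(ii) completes the proof. □
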